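\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\zcal}{\mathcal{Z}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\bcal}{\mathcal{B}}
\newcommand{\jcal}{\mathcal{J}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
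\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stable Learning Needs up to Quadratically More Gradients than Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithmic stability is the standard tool for proving that stochastic gradient descent (SGD) and its momentum variants generalize on convex problems. The known guarantees need many iterations unless the loss is very smooth, and it has been open whether a better algorithm could avoid this cost. We determine the cost. Consider $n$ examples with convex, $1$-Lipschitz and $\alpha$-smooth losses on the unit ball. One pass of SGD attains the optimal excess population risk $O(1/\sqrt n)$ with $n$ gradients. We prove that attaining it with stability $O(1/\sqrt n)$ takes
$\widetilde\Theta(\min\{n^2,\,n+n^{3/4}\sqrt\alpha\})$
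gradients. The lower bound holds for every randomized first-order algorithm, for both uniform stability and on-average model stability, and in dimension polynomial in $n$. In the middle regime it is matched by a momentum method. For nonsmooth losses the complexity is $\Theta(n^2)$, and we find the whole trade-off: the best uniform stability with $T$ gradients and optimization error $\epsilon\gtrsim1/\sqrt n$ is of order $1/(n\epsilon)+1/(n\epsilon^3\sqrt T)$. This answers a question of Bassily, Feldman, Guzm\'an and Talwar on the oracle complexity of learning under a stability constraint.
\end{abstract}

\noindent\textbf{Keywords:} Algorithmic stability, oracle complexity, momentum, stochastic convex optimization, excess population risk.

\section{Introduction}
An algorithm is stable if replacing one training example changes its output only slightly. Stable algorithms generalize \citep{bousquet2002}, and since the work of \citet{hardt2016} a large literature has bounded the excess risk of stochastic gradient methods by the sum of an optimization error and a stability parameter. Recently, \citet{lei2026} carried out this program for SGD with Polyak's or Nesterov's momentum (SGDM), and obtained the optimal rate $O(1/\sqrt n)$ for smooth convex losses.

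These guarantees have a computational cost. For $\alpha$-smooth losses they restrict the step size to $O(1/\alpha)$, so the optimal rate is reached only after order $n+\alpha\sqrt n$ iterations. The analysis of SGDM does not reduce this number. Without smoothness, SGD becomes sufficiently stable only after order $n^2$ iterations \citep{bassily2020,lei2020}. In contrast, a single pass of SGD learns at the optimal rate for every $\alpha$. The existing instability results concern particular update rules, so they leave room for a stable method that is equally fast, perhaps one that uses momentum, variance reduction or injected noise. \citet{bassily2020} asked for lower bounds that withstand general randomization, and raised the question of the oracle complexity of stochastic convex optimization under stability constraints.

In this paper, we determine this complexity, and with it how much momentum or any other device can save. Our contributions are as follows.
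\begin{itemize}
\item[1).] We show that excess risk and stability of order $1/\sqrt n$ can be achieved together with
\[
\widetilde\Theta\big(\min\{n^2,\ n+n^{3/4}\sqrt\alpha\}\big)
\]
gradient evaluations, and not with fewer (Theorem~\ref{thm:main}). The new part is the lower bound. It places no restriction on the update rule, the memory, the sampling scheme or the randomness of the algorithm.
\item[2).] For nonsmooth losses, we find the trade-off between optimization error, uniform stability and the number of gradients up to constant factors (Theorem~\ref{thm:tradeoff}). In particular, \emph{every optimal learner that uses $O(n)$ gradients has a stability parameter of order one}.
\item[3).] We identify the limit of the stability method. With $T\in[n,n^2]$ gradients and nonsmooth losses, the best risk bound of the form ``optimization error plus uniform stability'' is of order $(n^2T)^{-1/8}$ (Corollary~\ref{cor:limit}). In linear time this is $n^{-3/8}$, while the best risk is $n^{-1/2}$.
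\item[4).] We introduce a hard instance in which every useful gradient carries noise labeled by training examples. The instance is made smooth by random offsets, which keep an adaptive algorithm from averaging this noise away.
\end{itemize}
Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:stab} presents the stability bounds, and Section~\ref{sec:epr} their consequences for the excess population risk. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:rw}
We first recall the relevant complexity results in optimization, and then turn to stability.

\subsection{Optimization Analysis}
Oracle lower bounds for convex optimization originate with \citet{nemirovski1983}. For finite sums, combining momentum with variance reduction gives accelerated rates \citep{allenzhu2018,lan2018}, and these are optimal among randomized algorithms \citep{woodworth2016}. Such lower bounds cannot give our result, because the accuracy $1/\sqrt n$ is reachable with $n$ gradients. We do borrow three devices from this literature: maxima of affine functions \citep{nemirovski1983}, their local smoothing \citep{guzman2015}, and random rotations that confine an algorithm to the span of its gradients \citep{woodworth2016}.

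\subsection{Stability and Generalization Analysis}
Uniform stability was developed in \citep{bousquet2002,shalev2010}, and on-average model stability in \citep{lei2020}. \citet{chen2018} showed that stability and optimization error cannot both be small, regardless of running time. \citet{attia2021} proved that Nesterov's method can be exponentially unstable, and later obtained a stable accelerated method by regularization \citep{attia2022}.

The work closest to ours is \citep{bassily2020}, which gives matching upper and lower bounds on the stability of gradient descent and SGD for nonsmooth losses. Further failures of specific algorithms appear in \citep{koren2022,vansover2025}. Lower bounds for whole classes of algorithms are known when the oracle is weakened: it returns only full-batch gradients in \citep{amir2021}, inexact answers in \citep{ahn2022}, and privatized answers in \citep{menart2025}. Our oracle is exact and gives access to each individual loss.

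Our instance packs exponentially many nearly orthogonal directions into polynomial dimension, as in \citet{feldman2016}. We detect instability by comparing a statistic on training examples and on fresh examples, which is the idea behind tracing attacks \citep{dwork2015,attias2024}.

\section{Problem Setup}\label{sec:setup}
This section defines the risks, the two notions of stability and the class of algorithms.

\subsection{Optimization and Generalization}
Let $\wcal$ be the Euclidean unit ball of $\rbb^d$. We write $\lcal_\alpha$ for the class of losses $\ell:\rbb^d\times\zcal\to\rbb$, over all $d$ and $\zcal$, such that each $\ell(\cdot;\bz)$ is convex, $1$-Lipschitz and $\alpha$-smooth (its gradient is $\alpha$-Lipschitz). The value $\alpha=\infty$ means that smoothness is not required. Adding a constant makes a loss nonnegative on $\wcal$ and affects nothing below. For a dataset $S=(\bz_1,\ldots,\bz_n)$ and a distribution $\pbb$, let
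\[
L_S(\bw)=\frac1n\sum_{i=1}^n\ell(\bw;\bz_i),\qquad L(\bw)=\ebb_{\bz\sim\pbb}[\ell(\bw;\bz)].
\]
A randomized algorithm $A$ has \emph{optimization error} at most $\epsilon$ if $\ebb_A[L_S(A(S))]-\min_\wcal L_S\le\epsilon$ for every $S$. It has \emph{excess population risk} at most $\epsilon$ if $\ebb[L(A(S))]-\min_\wcal L\le\epsilon$ for every $\pbb$, where $S\sim\pbb^n$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\widetilde\Theta$ also hides powers of $\log n$.

\subsection{Algorithmic Stability}
We write $S\sim\widetilde S$ if the two datasets differ in at most one position.
\begin{definition}[Uniform stability \citep{bousquet2002,hardt2016}]
$A$ is $\gamma$-uniformly stable if
\[
\sup_{S\sim\widetilde S}\ \sup_{\bz\in\zcal}\ \big|\ebb_A[\ell(A(S);\bz)-\ell(A(\widetilde S);\bz)]\big|\le\gamma .
\]
\end{definition}
\begin{definition}[On-average model stability \citep{lei2020}]
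Let $S\sim\pbb^n$, and obtain $S^{(i)}$ by replacing $\bz_i$ with an independent draw from $\pbb$. $A$ is on-average $\gamma$-model stable if, for every $\pbb$,
\[
\frac1n\sum_{i=1}^n\ebb\big[\|A(S)-A(S^{(i)})\|^2\big]\le\gamma^2 .
\]
\end{definition}
The two runs may share their random bits. We call $A$ \emph{$\gamma$-stable} if it satisfies at least one of these definitions, so a lower bound for $\gamma$-stable algorithms covers both. In either case, an optimization error of $\epsilon$ gives an excess population risk of at most $\epsilon+\gamma$ \citep{hardt2016,lei2020}.

\subsection{First-Order Algorithms}
A \emph{$T$-query algorithm} makes at most $T$ adaptive, possibly randomized queries $(\bw,i)\in\rbb^d\times[n]$. Each query returns $\ell(\bw;\bz_i)$ and $\nabla\ell(\bw;\bz_i)$, or a fixed choice of subgradient if the loss is not differentiable. The algorithm has no other access to the loss or the data, and it outputs a point of $\wcal$. A guarantee \emph{on $\lcal_\alpha$} must hold for every loss in that class. Projected SGD and SGDM with any schedule, adaptive methods and variance-reduced methods are all of this form.

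Our upper bounds rest on the following known facts.
\begin{lemma}\label{lem:known}
Let $\ell\in\lcal_\alpha$, let $S$ have $m$ examples and let $0<\lambda\le1$. Put $F_S=L_S+\frac\lambda2\|\cdot\|^2$ and $\bw_\lambda(S)=\arg\min_\wcal F_S$.
\begin{itemize}
\item[(a)] \citep{bousquet2002,shalev2010} If $S\sim\widetilde S$, then $\|\bw_\lambda(S)-\bw_\lambda(\widetilde S)\|\le2/(\lambda m)$. The excess population risk of $\bw_\lambda$ is at most $\lambda/2+2/(\lambda m)$.
\item[(b)] \citep{lacoste2012} With $T$ queries, projected SGD with weighted averaging finds $\bw\in\wcal$ such that $\ebb_A[F_S(\bw)]-\min_\wcal F_S\le8/(\lambda T)$.
\item[(c)] \citep{allenzhu2018,lan2018} For $0<\Delta\le1$, accelerated variance-reduced methods such as Katyusha find $\bw\in\wcal$ such that $\ebb_A[F_S(\bw)]-\min_\wcal F_S\le\Delta$ with $O\big((m+\sqrt{m\alpha/\lambda})\log(2/\Delta)\big)$ queries.
\end{itemize}
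\end{lemma}
By strong convexity, an expected gap of $\Delta$ implies $\ebb_A\|\bw-\bw_\lambda(S)\|^2\le2\Delta/\lambda$.

For a convex $G$-Lipschitz function $h$, we denote its Moreau envelope by $\tilde h(\bx)=\min_\by\{h(\by)+\frac\alpha2\|\bx-\by\|^2\}$. It is convex, $G$-Lipschitz and $\alpha$-smooth, and $h-G^2/(2\alpha)\le\tilde h\le h$. The minimizer $\by$ is characterized by $\alpha(\bx-\by)\in\partial h(\by)$, and $\nabla\tilde h(\bx)=\alpha(\bx-\by)$.

\section{Stability Analysis of First-Order Algorithms}\label{sec:stab}
We first prove a general lower bound and then specialize it to nonsmooth losses. The proofs are in Sections~\ref{sec:proof-lower} and~\ref{sec:proof-tradeoff}.

\subsection{Stability Lower Bounds}\label{sec:instance}
The hard instance depends on $n$, $T$, a finite $\alpha$, a target accuracy $\epsilon_0>0$ and four positive integers $q,M,D,K$. We assume $q^2\epsilon_0^4DM\le1$ and set
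\begin{gather*}
\nu=\epsilon_0\sqrt q,\qquad \theta=\nu^2,\qquad k=2KM,\qquad \Pi=\max\{2,n,T,q,M,D,K,1/\epsilon_0\},\\
\xi=\Pi^{-4}/100,\qquad \mu=\xi^2/2,\qquad N=\lceil\xi^{-3}\rceil .
\end{gather*}

\paragraph{Examples.} There are $q$ \emph{groups}. Group $r$ has its own set $\jcal_r$ of $N$ \emph{tags} and its own set $\bcal_r$ of $M$ \emph{blocks}. A training example is a pair $\bz=(j,l)\in\jcal_r\times\bcal_r$ for some $r$, and $\pbb$ is uniform on these pairs.

\paragraph{Pieces.} For each block $l\in\bcal_r$ and each $J\subseteq\jcal_r$ with $|J|\le D$, including $J=\emptyset$, we create $\lceil3/\xi^2\rceil$ \emph{pieces} $\omega$ with \emph{key} $J_\omega=J$. Let $\Omega_l$ be the set of pieces of block $l$, and let $\Omega=\bigcup_l\Omega_l$. There are at most $(N+1)^D$ keys per block, so for a universal constant $C_1$,
\begin{equation}\label{eq:count}
1+\log(2|\Omega|)\le C_1D\log\Pi .\qquad\text{We set}\quad s=\frac{\epsilon_0}{20C_1D\log\Pi}.
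\end{equation}

\paragraph{Vectors.} The space $\rbb^{d_0}$ has orthonormal vectors $\ba_r$, $\bb_j$ and $\bv_{j,l}$, where $j$ and $l$ belong to the same group. It also has one subspace $E_l$ for each block, orthogonal to these vectors and to the other subspaces. Each $E_l$ contains unit vectors $(\be_\omega)_{\omega\in\Omega_l}$ with
\[
|\ip{\be_\omega}{\be_{\omega'}}|\le\mu\qquad(\omega\ne\omega').
\]
By Hoeffding's inequality for random sign vectors, $\dim E_l=\lceil4\mu^{-2}\log(2|\Omega|)\rceil$ suffices. Hence $d_0=\Pi^{O(1)}$. For $\omega\in\Omega_l$, let
\[
\bg_\omega=\theta\sum_{j\in J_\omega}\big(\bb_j-\sqrt M\,\bv_{j,l}\big)+\be_\omega,
\qquad\text{so that}\quad\|\bg_\omega\|^2\le2\theta^2DM+1\le3 .
\]

\paragraph{Losses.} Let $(\Gamma_\omega)_{\omega\in\Omega}$ be independent standard exponential variables. For $\bz=(j,l)$ in group $r$, define
\begin{equation}\label{eq:loss}
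h_l(\bx)=\max_{\omega\in\Omega_l}\big\{\ip{\bg_\omega}{\bx}-s\log\Gamma_\omega\big\},\qquad
f(\bx;\bz)=-\ip{\nu\ba_r+\bb_j}{\bx}+\tilde h_l(\bx).
\end{equation}
For each tag $j$, we also add to $\zcal$ a \emph{test example}, of probability zero, whose function $f$ is $\tilde\phi_j$. Here
\begin{equation}\label{eq:test}
\phi_j(\bx)=\max\Big\{-\frac1{\sqrt k}\sum_{\omega\in I}\ip{\be_\omega}{\bx}\ :\ I\subseteq\{\omega:j\in J_\omega\},\ |I|\le k\Big\}.
\end{equation}
This function is nonnegative, and it is $\sqrt2$-Lipschitz because $k\mu\le1$. Finally, fix $d\ge2T+4(T+1)d_0/\xi^2$, let $U\in\rbb^{d\times d_0}$ be uniformly random with $U^\top U=I$, and put
\[
\ell(\bw;\bz)=\tfrac14f(U^\top\bw;\bz).
\]
Since $\nu\le1$ and $\sqrt2+\sqrt3<4$, we have $\ell\in\lcal_\alpha$ for every outcome of $(U,\Gamma)$. We call these losses, with the distribution $\pbb$, the \emph{hard family}.

\begin{remark}[Idea of the construction]
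To lower the risk, an algorithm must move along the vectors $\ba_r$. It sees them only in the sums $\nu\ba_r+\bb_j$, and the functions $h_l$ charge for the unwanted $\bb_j$ exactly as much as $\ba_r$ gains. The only remedy is to use the vectors $\bg_\omega$. Each of them brings a noise vector $\be_\omega$, labeled by all the tags that it corrects, and averaging $k$ of them reduces the noise only by a factor $\sqrt k$. Since one noise vector carries many labels, each example can be responsible for a large share of the total noise. The function $\phi_j$ measures the share of tag $j$.
\end{remark}

Two lemmas control an arbitrary algorithm. The first is a version of the random rotation argument that needs no structure in the losses.
\begin{lemma}\label{lem:span}
Fix the dataset, $\Gamma$ and the random bits of a $T$-query algorithm. Write the gradients it receives as $U\by_1,\ldots,U\by_T$, and let $\bw$ be its output. Then
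\[
\ebb_U\Big[\operatorname{dist}\big(U^\top\bw,\operatorname{span}\{\by_1,\ldots,\by_T\}\big)^2\Big]\le\frac{4(T+1)d_0}{d-2T}\le\xi^2 .
\]
\end{lemma}

Smoothing creates a difficulty. At a point where many pieces are nearly tied, one gradient averages all their noise vectors. The second lemma shows that the random offsets keep an adaptive algorithm from finding such points. It is related in spirit to the isolation lemma \citep{mulmuley1987}, and its proof uses the lazy revelation of Gumbel variables familiar from \citep{maddison2014}.
\begin{lemma}\label{lem:few}
Let $\kappa=6/(\alpha s)$ and suppose that $\kappa K\le1$. Fix a block $l$. Suppose that at most $K$ points $\bx_1,\bx_2,\ldots$ are chosen adaptively, using only the values and gradients of $\tilde h_l$ at the earlier points. Then there is a random set $\acal_l\subseteq\Omega_l$ such that every $\nabla\tilde h_l(\bx_t)$ lies in $\operatorname{conv}\{\bg_\omega:\omega\in\acal_l\}$ and
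\[
\Pr\{|\acal_l|>2K\}\le3\kappa K .
\]
\end{lemma}

We can now state the general lower bound.
\begin{theorem}[Stability lower bound]\label{thm:lower}
There is a universal constant $C_0$ with the following property. Suppose that
\begin{align}
q^2\epsilon_0^4DM&\le1, & qD&\ge400\min\{n,T\},\label{eq:c12}\\
T&\le\max\Big\{K,\frac{MK}{200\epsilon_0^2D}\Big\}, & \alpha&\ge\frac{C_0KD(1+\epsilon_0^2qD)\log\Pi}{\epsilon_0}.\label{eq:c34}
\end{align}
If a $T$-query algorithm is $\gamma$-stable and has excess population risk at most $\epsilon_0/40$ on every member of the hard family, then
\[
\gamma\ge\frac1{50\,nq\,\epsilon_0^3\sqrt{KM}}-\frac1\alpha .
\]
The dimension can be taken to be $d=\Pi^{O(1)}$.
\end{theorem}

\subsection{Stability and Optimization Error for Nonsmooth Losses}
With one group and one block, Theorem~\ref{thm:lower} gives the exact trade-off for nonsmooth losses.
\begin{theorem}[Trade-off for nonsmooth losses]\label{thm:tradeoff}
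Let $n^{-1/2}\le\epsilon\le1/4$ and $T\ge1$, and define
\[
\gamma^*=\frac1{n\epsilon}+\frac1{n\epsilon^3\sqrt T}.
\]
\begin{itemize}
\item[(a)] If a $T$-query algorithm has optimization error at most $\epsilon$ and is $\gamma$-uniformly stable on $\lcal_\infty$, then $\gamma\gtrsim\gamma^*$.
\item[(b)] Let $T\le c\epsilon^{-4}$, where $c>0$ is a universal constant. If a $T$-query algorithm is $\gamma$-stable on $\lcal_\infty$, and either its optimization error or its excess population risk is at most $\epsilon$, then $\gamma\gtrsim1/(n\epsilon^3\sqrt T)$.
\item[(c)] If $T\ge4\epsilon^{-2}$, some $T$-query algorithm has optimization error at most $12\epsilon$ and is $O(\gamma^*)$-uniformly stable on $\lcal_\infty$.
\end{itemize}
\end{theorem}

\subsubsection{Discussions with Existing Work}
The first term of $\gamma^*$ is the trade-off of \citet{chen2018}, which holds without any limit on computation. The second term is the new, computational one. It dominates until $T$ is of order $\epsilon^{-4}$.

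\citet{bassily2020} showed that SGD with optimization error $\epsilon$ has stability $O\big(1/(n\epsilon)+1/(\epsilon\sqrt T)\big)$. For $\epsilon\asymp n^{-1/2}$ this is of order $\gamma^*$, so their bound is optimal among all first-order algorithms. For larger $\epsilon$, part (c) reduces the second term by a factor $n\epsilon^2$. Their lower bounds are for the subgradient method and, as they point out, do not survive a random initialization. Ours allows any randomization, and its losses are differentiable, so it does not rely on an adversarial choice of subgradients.

\section{Excess Population Risk of Stable Algorithms}\label{sec:epr}
One pass of projected SGD has excess population risk at most $1/\sqrt n$ for every $\alpha$ \citep{nemirovski1983}. Our main theorem gives the cost of reaching this rate stably. The proofs for this section are in Section~\ref{sec:proof-epr}.
\begin{theorem}[Gradient complexity of stable learning]\label{thm:main}
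For every $B\ge5$ there are $c_B>0$ and $n_B$ such that the following holds for all $n\ge n_B$ and $\alpha\in(0,\infty]$.
\begin{itemize}
\item[(a)] If a $T$-query algorithm has excess population risk at most $B/\sqrt n$ and is $(B/\sqrt n)$-stable on $\lcal_\alpha$, then
\[
T\ge c_B\min\Big\{n^2,\ n+n^{3/4}\sqrt{\alpha/\log n}\Big\}.
\]
It is enough that these guarantees hold in a single dimension $d=n^{O(1)}$.
\item[(b)] There is an algorithm with excess population risk at most $5/\sqrt n$ on $\lcal_\alpha$, which is $(5/\sqrt n)$-stable in both senses and uses
\[
T\lesssim\min\Big\{n^2,\ \big(n+n^{3/4}\sqrt\alpha\big)\log n\Big\}
\]
queries.
\end{itemize}
\end{theorem}

\begin{remark}[The role of momentum]
Part (b) combines known results: it regularizes and then accelerates, as in \citep{attia2022}. Part (a) shows that this cannot be improved by more than a factor $\log^{3/2}n$. Up to logarithms, there are three regimes.
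\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\alpha\le\sqrt n$ & $\sqrt n\le\alpha\le n^{5/2}$ & $\alpha\ge n^{5/2}$\\
\midrule
Learning & $n$ & $n$ & $n$\\
Stable learning, known bounds for SGD & $n$ & $\min\{n^2,\alpha\sqrt n\}$ & $n^2$\\
Stable learning, best algorithm & $n$ & $n^{3/4}\sqrt\alpha$ & $n^2$\\
\bottomrule
\end{tabular}
\end{center}
For SGDM with momentum parameter $\beta$, the step size condition of \citet{lei2026} leads to at least order $\alpha\sqrt n/(1-\beta)$ iterations. Theorem~\ref{thm:main} shows that a polynomial saving over this is possible in the middle regime, and that momentum with variance reduction obtains all of it. It also shows that no form of momentum gives a stable optimal learner in near-linear time once $\alpha$ is polynomially larger than $\sqrt n$.
\end{remark}

The next corollary describes what the usual error decomposition can prove within a given budget.
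\begin{corollary}[Limit of stability-based risk bounds]\label{cor:limit}
Let $n$ be sufficiently large and $n\le T\le n^2$. Among $T$-query algorithms that have optimization error at most $\epsilon$ and are $\gamma$-uniformly stable on $\lcal_\infty$, the infimum of $\epsilon+\gamma$ is of order $(n^2T)^{-1/8}$.
\end{corollary}

\begin{remark}
These results do not say that fast algorithms have a large generalization gap. For example, $n$ steps of SGD with replacement can make both the optimization error and the excess risk small \citep{koren2022}. They say that, for nonsmooth losses, neither of our two notions of stability can explain this, for SGD or for any other algorithm.
\end{remark}

\section{Technical Proofs in Sections \ref{sec:stab} and \ref{sec:epr}}\label{sec:proofs}
\subsection{Proofs of Stability Lower Bounds}\label{sec:proof-lower}
We may assume that the algorithm makes exactly $T$ queries. We begin with the two lemmas.

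\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $\bw_1,\ldots,\bw_T$ be the query points and let $\bw_{T+1}=\bw$. Put
\[
V_t=\operatorname{span}\{\bw_{t'},U\by_{t'}:t'\le t\},\qquad
\mathcal F_t=\sigma\big(U^\top\bw_{t'},U\by_{t'}:t'\le t\big).
\]
The $t$-th function value and $\by_t$ are determined by $U^\top\bw_t$ and the queried index. Hence $\bw_{t+1}$ and $V_t$ are $\mathcal F_t$-measurable.

We claim that, given $\mathcal F_t$, the law of $U$ is invariant under $U\mapsto OU$ for every orthogonal $O$ that fixes $V_t$ pointwise. This is clear for $t=0$. Assume it for $t-1$, and consider the subgroup that also fixes $\bw_t$. It leaves $U^\top\bw_t$ unchanged, so the law remains invariant under it after we condition on $U^\top\bw_t$. This conditioning fixes $\by_t$. The map $U\mapsto U\by_t$ is equivariant, so conditioning on its value leaves the law invariant under the stabilizer of that value. This proves the claim.

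Let $\hat\bw_t$ be the normalized component of $\bw_t$ orthogonal to $V_{t-1}$, omitted if that component is zero. By the claim, $\ebb[\|U^\top\hat\bw_t\|^2\mid\mathcal F_{t-1}]$ is unchanged if we replace $\hat\bw_t$ by a uniformly random unit vector of $V_{t-1}^\perp$. It is therefore at most $d_0/(d-2T)$. Let $W$ be the matrix with the orthonormal columns $\hat\bw_t$, $t\le T+1$, and let $\zeta=\|U^\top W\|_F$. Then $\ebb[\zeta^2]\le(T+1)d_0/(d-2T)$.

By construction, $\bw=U\by+W\mathbf c$ for some $\by\in\operatorname{span}\{\by_1,\ldots,\by_T\}$ and some vector $\mathbf c$. If $\zeta\le1/2$, then
\[
1\ge\|(I-UU^\top)\bw\|=\|(I-UU^\top)W\mathbf c\|\ge\|\mathbf c\|/2,
\]
and so $\|U^\top\bw-\by\|\le2\zeta$. If $\zeta>1/2$, the distance in question is at most $\|U^\top\bw\|\le1<2\zeta$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Call $\ip{\bg_\omega}{\bx}-s\log\Gamma_\omega$ the \emph{value} of $\omega$ at $\bx$. The minimizer $\by$ in the definition of $\tilde h_l(\bx)$ satisfies $\|\bx-\by\|\le\sqrt3/\alpha$, so every value changes by at most $3/\alpha$ between $\bx$ and $\by$. A piece that attains the maximum at $\by$ thus has value at least $h_l(\bx)-6/\alpha$ at $\bx$. Deleting pieces of smaller value at $\bx$ changes neither $h_l(\by)$ nor $\partial h_l(\by)$. Consequently, $\tilde h_l(\bx)$ and $\nabla\tilde h_l(\bx)$ can be computed from any set of pieces that contains all those of value at least $h_l(\bx)-6/\alpha$, and the gradient lies in the convex hull of their vectors $\bg_\omega$.

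We reveal the variables $\Gamma_\omega$ gradually. We maintain a set $\acal$ of pieces whose $\Gamma_\omega$ is known, and a level $u_\omega\ge0$ for each $\omega\in\Omega_l\setminus\acal$. The invariant is that, given everything revealed so far, the variables $\Gamma_\omega-u_\omega$ for $\omega\notin\acal$ are independent standard exponentials. Initially $\acal=\emptyset$ and all levels are zero. At a query $\bx$, put $\pi_\omega=\exp(\ip{\bg_\omega}{\bx}/s)$, so that the value of $\omega$ is $-s\log(\Gamma_\omega/\pi_\omega)$. Unless $\acal=\Omega_l$, perform two steps.
\begin{itemize}
\item[1.] Reveal $\rho=\min_{\omega\notin\acal}\Gamma_\omega/\pi_\omega$ and the minimizer $\omega^*$. Add $\omega^*$ to $\acal$, and replace each remaining level by $\max\{u_\omega,\rho\pi_\omega\}$.
\item[2.] Multiply each remaining level by $e^\kappa$. Reveal every $\Gamma_\omega$ that is at most its new level, and add these pieces to $\acal$.
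\end{itemize}
Both steps preserve the invariant, because the exponential distribution is memoryless. After them, each $\omega\notin\acal$ has $\Gamma_\omega/\pi_\omega>e^\kappa\rho$. Its value is then more than $s\kappa=6/\alpha$ below that of $\omega^*$. By the first paragraph, the answer to the query is determined by the revealed information, and hence so is the next query. We let $\acal_l$ be the final set $\acal$.

It remains to count. Let $\Lambda_t'$ and $\Lambda_t$ be the sum of the levels of the unrevealed pieces after Step 1 and Step 2 of round $t$. If no step is performed in round $t$, both equal $\Lambda_{t-1}$. Before Step 1, define the continuous nondecreasing function
\[
\psi(y)=\sum_{\omega\notin\acal}(y\pi_\omega-u_\omega)_+ .
\]
The invariant gives $\Pr\{\rho>y\}=e^{-\psi(y)}$, so $\psi(\rho)$ is a standard exponential. Since $\Lambda_t'\le\Lambda_{t-1}+\psi(\rho)$ and $\Lambda_t\le e^\kappa\Lambda_t'$, induction yields $\ebb[\Lambda_t']\le te^{\kappa(t-1)}$. Step 2 of round $t$ therefore adds, in expectation, at most
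\[
(e^\kappa-1)\ebb[\Lambda_t']\le\kappa te^{\kappa t}\le e\kappa K
\]
pieces. Over all rounds, Step 1 adds at most $K$ pieces and Step 2 adds at most $e\kappa K^2$ in expectation. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Expectations are over $U$, $\Gamma$, the data and the algorithm. Let $\bx=U^\top A(S)$, so that $\|\bx\|\le1$, and let
\[
F(\by)=\ebb_\bz[f(\by;\bz)]=-\frac\nu q\sum_r\ip{\ba_r}{\by}-\frac1{qN}\sum_j\ip{\bb_j}{\by}+\frac1{qM}\sum_l\tilde h_l(\by).
\]
This function is $4$-Lipschitz.

\medskip\noindent\emph{Step 1: preliminary estimates.} Let $H=\max_\omega|\log\Gamma_\omega|$. Since $\Pr\{|\log\Gamma_\omega|>y\}\le2e^{-y}$, Eq.~\eqref{eq:count} gives $s\ebb[H]\le\epsilon_0/20$. The unit vector $\bx^*=q^{-1/2}\sum_r\ba_r$ is orthogonal to all $\bg_\omega$ and $\bb_j$, so $F(\bx^*)\le-\epsilon_0+sH$. Comparing the output with $U\bx^*\in\wcal$ and recalling the factor $1/4$ in $\ell$, we get
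\begin{equation}\label{eq:accurate}
\ebb[F(\bx)]\le-\epsilon_0+\frac{\epsilon_0}{20}+\frac{\epsilon_0}{10}.
\end{equation}

Next, for every $\by$ with $\|\by\|\le1$,
\begin{equation}\label{eq:fewlarge}
\#\{\omega\in\Omega:|\ip{\be_\omega}{\by}|\ge\xi\}\le2/\xi^2 .
\end{equation}
Indeed, if there are $p$ such pieces, summing their vectors with suitable signs gives $p\xi\le\sqrt{p+p^2\mu}$, and $\mu=\xi^2/2$. Each key of a block has more than $2/\xi^2$ pieces, so one of them has $\ip{\be_\omega}{\by}>-\xi$. Hence, for $l\in\bcal_r$ and $J\subseteq\jcal_r$ with $|J|\le D$,
\begin{equation}\label{eq:penalty}
\tilde h_l(\by)\ge\theta\sum_{j\in J}\ip{\bb_j-\sqrt M\bv_{j,l}}{\by}-\xi-sH-\frac3{2\alpha}.
\end{equation}

\medskip\noindent\emph{Step 2: the form of the output.} A query $(\bw,i)$ \emph{visits} the block of $\bz_i$. For large $C_0$, Eq.~\eqref{eq:c34} implies
\[
\kappa K\le\min\Big\{1,\frac1{600\epsilon_0^2qD}\Big\},\qquad \frac3{2\alpha}\le\frac{\epsilon_0}{40}.
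\]
For a block $l$, fix all the randomness except $(\Gamma_\omega)_{\omega\in\Omega_l}$, and apply Lemma~\ref{lem:few} to the first $K$ visits to $l$. This defines $\acal_l$. Call $l$ \emph{good} if it has at most $K$ visits and $|\acal_l|\le2K$, and \emph{bad} otherwise. No block has more than $K$ visits if $T\le K$, and at most $T/K$ blocks do in any case. By Eq.~\eqref{eq:c34} and Lemma~\ref{lem:few}, the number $N_{\rm bad}$ of bad blocks satisfies
\begin{equation}\label{eq:bad}
\ebb[N_{\rm bad}]\le\frac M{200\epsilon_0^2D}+3\kappa KqM\le\frac M{100\epsilon_0^2D}.
\end{equation}

Let $Q$ be the set of tags of the queried examples, and let $Q_r=Q\cap\jcal_r$. All the vectors $\by_t$ of Lemma~\ref{lem:span} lie in the subspace spanned by
\begin{itemize}
\item the vectors $\nu\ba_r+\bb_j$ with $j\in Q_r$;
\item the vectors $\bg_\omega$ with $\omega\in\acal_l$ and $l$ good;
\item the space $E_l$ and all the vectors $\bb_j-\sqrt M\bv_{j,l}$, for $l$ bad.
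\end{itemize}
Let $\hat\bx$ be the orthogonal projection of $\bx$ onto this subspace. Then $\|\hat\bx\|\le1$, and $\ebb\|\bx-\hat\bx\|\le\xi$ by Lemma~\ref{lem:span}. We can write
\begin{equation}\label{eq:form}
\hat\bx=\sum_r\sum_{j\in Q_r}\lambda_j(\nu\ba_r+\bb_j)-\theta\sum_{j,l}p_{j,l}\big(\bb_j-\sqrt M\bv_{j,l}\big)-\sum_{l\text{ good}}\sum_{\omega\in\acal_l}\tau_\omega\be_\omega+\be',
\end{equation}
where $\be'$ lies in the sum of the spaces $E_l$ with $l$ bad, and
\[
p_{j,l}=\sum_{\omega\in\acal_l:\,j\in J_\omega}\tau_\omega\qquad\text{for good }l .
\]

\medskip\noindent\emph{Step 3: accuracy forces large coefficients.} Call group $r$ \emph{crowded} if $|Q_r|>D$. Since $|Q|\le\min\{n,T\}$, Eq.~\eqref{eq:c12} allows at most $q/400$ crowded groups. Thus
\[
\frac\nu q\sum_{r\text{ crowded}}\ip{\ba_r}{\hat\bx}\le\frac\nu q\sqrt{\frac q{400}}=\frac{\epsilon_0}{20}.
\]
For any group $r$ and $j\in Q_r$, Eq.~\eqref{eq:form} gives
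\[
\nu\ip{\ba_r}{\hat\bx}=\theta\sum_{j'\in Q_r}\lambda_{j'},\qquad
\frac1M\sum_{l\in\bcal_r}\ip{\bb_j-\sqrt M\bv_{j,l}}{\hat\bx}=\lambda_j-2\theta\sum_{l\in\bcal_r}p_{j,l}.
\]
Apply Eq.~\eqref{eq:penalty} with $J=\emptyset$ in the crowded groups and with $J=Q_r$ in the others. In the latter, the coefficients $\lambda_j$ cancel. The second term of $F$ is at most $(qN)^{-1/2}\le\xi$ in absolute value. Writing $Q'$ for the union of the sets $Q_r$ over the groups that are not crowded, we obtain
\begin{equation}\label{eq:risk}
F(\hat\bx)\ge-\frac{2\theta^2}q\sum_{j\in Q'}\sum_lp_{j,l}-\frac{\epsilon_0}{20}-2\xi-sH-\frac3{2\alpha}.
\end{equation}

Consider first the bad blocks. We have $\ip{\bv_{j,l}}{\hat\bx}=\theta\sqrt Mp_{j,l}$, and there are at most $DN_{\rm bad}$ pairs $(j,l)$ with $j\in Q'$ and $l$ a bad block of the same group. By the Cauchy--Schwarz inequality, $\theta=q\epsilon_0^2$ and Eq.~\eqref{eq:bad},
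\begin{equation}\label{eq:badpart}
\ebb\Big[\frac{2\theta^2}q\sum_{j\in Q'}\sum_{l\text{ bad}}p_{j,l}\Big]\le\frac{2\epsilon_0^2}{\sqrt M}\sqrt{D\,\ebb[N_{\rm bad}]}\le\frac{\epsilon_0}5 .
\end{equation}

Now let $l$ be good. The Gram matrix of $(\be_\omega)_{\omega\in\acal_l}$ has smallest eigenvalue at least $1-2K\mu\ge1/2$, and $\|\sum_{\omega\in\acal_l}\tau_\omega\be_\omega\|\le1$. Hence $\sum_{\omega\in\acal_l}|\tau_\omega|\le2\sqrt K$, and
\[
\tau_\omega\le-\ip{\be_\omega}{\hat\bx}+2\mu\sqrt K\qquad(\omega\in\acal_l).
\]
For a tag $j$, at most $2KM=k$ pieces in the sets $\acal_l$ of good blocks have $j$ in their key. They form an admissible set $I$ in Eq.~\eqref{eq:test}. Since $2\mu\sqrt{kK}\le\xi$, it follows that
\begin{equation}\label{eq:goodpart}
\sum_{l\text{ good}}p_{j,l}\le\sqrt k\,\big(\phi_j(\hat\bx)+\xi\big).
\end{equation}

We combine Eqs.~\eqref{eq:accurate} and \eqref{eq:risk}--\eqref{eq:goodpart} with $\ebb[F(\bx)]\ge\ebb[F(\hat\bx)]-4\xi$. We have $s\ebb[H]\le\epsilon_0/20$ and $6\xi+3/(2\alpha)\le\epsilon_0/20$, so
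\[
2q\epsilon_0^4\sqrt k\ \ebb\Big[\sum_{j\in Q'}\big(\phi_j(\hat\bx)+\xi\big)\Big]\ge\epsilon_0\Big(1-\frac1{20}-\frac1{10}-\frac1{20}-\frac1{20}-\frac1{20}-\frac15\Big)=\frac{\epsilon_0}2 .
\]
Let $j_i$ be the tag of $\bz_i$. Every tag in $Q'$ is some $j_i$, and each $\phi_j$ is nonnegative and $\sqrt2$-Lipschitz. Therefore
\begin{equation}\label{eq:in}
\frac1n\sum_{i=1}^n\ebb[\phi_{j_i}(\bx)]\ge\Upsilon-3\xi,\qquad\text{where}\quad\Upsilon=\frac1{4nq\epsilon_0^3\sqrt k}.
\end{equation}

\medskip\noindent\emph{Step 4: comparison with fresh examples.} Let $\bx^{(i)}=U^\top A(S^{(i)})$. The tag $j_i$ is uniform on $qN$ tags and independent of $\bx^{(i)}$. By Eq.~\eqref{eq:fewlarge}, at most $2D/\xi^2$ tags lie in the key of a piece with $|\ip{\be_\omega}{\bx^{(i)}}|\ge\xi$. These tags have $\phi_j(\bx^{(i)})\le\sqrt2$, and all the others have $\phi_j(\bx^{(i)})\le\xi\sqrt k$. Hence
\begin{equation}\label{eq:out}
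\ebb[\phi_{j_i}(\bx^{(i)})]\le\xi\sqrt k+\frac{2\sqrt2D}{\xi^2qN}\le\xi(\sqrt k+3D).
\end{equation}
Since $\epsilon_0\le1$ and $\Pi\ge2$, we have $\xi(3+\sqrt k+3D)\le6\Pi\xi\le\Upsilon/2$. Moreover, $\phi_j-1/\alpha\le\tilde\phi_j\le\phi_j$. Eqs.~\eqref{eq:in} and \eqref{eq:out} now give
\[
\frac1n\sum_{i=1}^n\ebb\Big[\tfrac14\tilde\phi_{j_i}\big(U^\top A(S)\big)-\tfrac14\tilde\phi_{j_i}\big(U^\top A(S^{(i)})\big)\Big]\ge\frac\Upsilon8-\frac1{4\alpha}.
\]
The function $\frac14\tilde\phi_j(U^\top\cdot)$ is the loss of a test example. So the left side is at most $\gamma$ under uniform stability, as we see by conditioning on $U$, $\Gamma$, $S$ and $S^{(i)}$. The same function is $1$-Lipschitz, so by the Cauchy--Schwarz inequality the left side is also at most $\gamma$ under on-average model stability. The theorem follows from $k=2KM$ and $32\sqrt2<50$.
\end{proof}

\subsection{Proof of the Trade-off for Nonsmooth Losses}\label{sec:proof-tradeoff}
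\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
\emph{Part (b).} Take $q=M=1$, $K=T$, $D=400T$ and $\epsilon_0=80\epsilon$. Eq.~\eqref{eq:c12} holds if $T\le c\epsilon^{-4}$ with $c=1/(400\cdot80^4)$. Choose $\alpha$ so large that Eq.~\eqref{eq:c34} holds and $1/\alpha\le1/(100n\epsilon_0^3\sqrt T)$. The hard family lies in $\lcal_\infty$. With a single block, the training examples differ only in their linear terms, so
\[
\ebb\Big[\sup_{\bw\in\wcal}|L(\bw)-L_S(\bw)|\Big]\le\frac14\ebb\Big\|\frac1n\sum_i\bb_{j_i}-\frac1N\sum_j\bb_j\Big\|\le\frac1{4\sqrt n}\le\epsilon .
\]
Under either accuracy assumption, the excess population risk on the hard family is thus at most $2\epsilon=\epsilon_0/40$. Theorem~\ref{thm:lower} gives $\gamma\ge1/(100n\epsilon_0^3\sqrt T)$.

\medskip\noindent\emph{Part (a).} If $T>c\epsilon^{-4}$, the second term of $\gamma^*$ is at most a constant times the first. By part (b), it therefore suffices to prove $\gamma\gtrsim1/(n\epsilon)$. Consider the two losses $\pm w_1$, where $w_1$ is the first coordinate of $\bw$. Let $S_+$ contain $\lceil n/2+2\epsilon n\rceil$ copies of $+w_1$, and let $S_-$ contain that many copies of $-w_1$. We can order them to differ in at most $4\epsilon n+2$ positions. Their empirical risks have slopes at least $4\epsilon$ in absolute value, so the output has $\ebb[w_1]\le-3/4$ on $S_+$ and $\ebb[w_1]\ge3/4$ on $S_-$. Changing one example at a time gives $3/2\le(4\epsilon n+2)\gamma$.

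\medskip\noindent\emph{Part (c).} The algorithm locates a stable point using a subsample, and then improves its risk by a short run of SGD on new draws, in the spirit of localization \citep{feldman2020}. Let
\[
m=\lceil\epsilon^{-2}\rceil\le n,\quad\lambda=m^{-1/2},\quad T'=\min\{T-m,m^2\},\quad\sigma=\sqrt{m/T'},\quad\eta=\sigma^2\lambda .
\]
Since $T\ge2m$, we have $\lambda\le\sigma\le1$. Draw independent uniform indices $i_1,\ldots,i_{2m}\in[n]$, and let $\bw_\lambda$ be the regularized minimizer for the examples $\bz_{i_1},\ldots,\bz_{i_m}$. By Lemma~\ref{lem:known}(b), $T'$ queries produce $\bw_0$ with $\ebb\|\bw_0-\bw_\lambda\|^2\le16\sigma^2$, whatever the indices are. For $t=1,\ldots,m$, obtain $\bw_t$ from $\bw_{t-1}$ by a projected subgradient step of size $\eta$ on $\bz_{i_{m+t}}$. The output is $\bar\bw=\frac1m\sum_{t<m}\bw_t$. By convexity,
\begin{equation}\label{eq:step}
\|\bw_t-\bw_\lambda\|^2\le\|\bw_{t-1}-\bw_\lambda\|^2+2\eta\big(\ell(\bw_\lambda;\bz_{i_{m+t}})-\ell(\bw_{t-1};\bz_{i_{m+t}})\big)+\eta^2 .
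\end{equation}
Lemma~\ref{lem:known}(a), applied to the uniform distribution on $S$, gives $\ebb[L_S(\bw_\lambda)]-\min_\wcal L_S\le3\lambda$. Summing Eq.~\eqref{eq:step} gives
\[
\ebb[L_S(\bar\bw)-L_S(\bw_\lambda)]\le\frac{8\sigma^2}{\eta m}+\frac\eta2\le9\lambda .
\]
The optimization error is therefore at most $12\lambda\le12\epsilon$.

Let $S$ and $\widetilde S$ differ in position $i$, and run the algorithm on both with the same random bits. Primes refer to the run on $\widetilde S$. The outputs agree unless $i_p=i$ for some $p\le2m$, so
\[
\ebb\|\bar\bw-\bar\bw'\|\le\frac1n\sum_{p=1}^{2m}\ebb\big[\|\bar\bw-\bar\bw'\|\,\big|\,i_p=i\big].
\]
Condition on $i_p=i$ for the rest of the proof. Changing one example moves $\bw_\lambda$ by at most $2\lambda$. This gives
\[
\ebb\|\bw_\lambda-\bw_\lambda'\|\le2\lambda(1+m/n)\le4\lambda,\qquad \ebb[L_S(\bw_\lambda)]-\min_\wcal L_S\le5\lambda .
\]
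Hence the middle term of Eq.~\eqref{eq:step} has expectation at most $10\eta\lambda$ when $m+t\ne p$. When $m+t=p$, it is at most $4\eta$. For every $t\le m$, it follows that
\[
\ebb\|\bw_t-\bw_\lambda\|^2\le16\sigma^2+10\eta\lambda m+\eta^2m+4\eta\le31\sigma^2 .
\]
The same bound holds for $\widetilde S$, so the conditional expectation of $\|\bar\bw-\bar\bw'\|$ is at most $2\sqrt{31}\sigma+4\lambda\le16\sigma$. Since the losses are $1$-Lipschitz, the algorithm is uniformly stable with parameter $32m\sigma/n\lesssim\gamma^*$.
\end{proof}

\subsection{Proofs of Excess Population Risk Bounds}\label{sec:proof-epr}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} A $T$-query algorithm sees at most $T$ independent examples. The classical lower bound $\Omega(1/\sqrt T)$ for the linear losses $\pm w_1$ \citep{nemirovski1983} thus gives $T\gtrsim n/B^2$ for $n\ge n_B$.

For the other term, we may assume that $T\le n^2$. We may also assume that $\alpha$ is finite, since $\lcal_\alpha\subseteq\lcal_\infty$ and the bound is of order $n^2$ for large $\alpha$. Put
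\[
\epsilon_0=\frac{40B}{\sqrt n},\qquad\rho=n\epsilon_0^2=1600B^2,\qquad\delta=\frac1{(150B)^2\rho}.
\]
For a constant $c_1=c_1(B)\le1$ to be chosen, let
\begin{gather*}
D=\Big\lfloor\min\Big\{n,\sqrt{\frac{c_1\alpha}{\sqrt n\log n}}\Big\}\Big\rfloor,\\
q=\Big\lceil\frac{400n}D\Big\rceil,\qquad M=\Big\lfloor\frac D{(401\rho)^2}\Big\rfloor,\qquad K=\lfloor\delta D\rfloor .
\end{gather*}
If $D$ is below a constant depending on $B$, the claim already follows from $T\gtrsim n/B^2$. So we may assume $M,K\ge1$. Then $M$ and $K$ are at least half of the quantities being rounded, and $\alpha\ge\sqrt n$.

Since $D\le n$, we have $q\le401n/D$ and $q\epsilon_0^2\le401\rho/D$. This gives Eq.~\eqref{eq:c12}. We also have $\epsilon_0^2qD\le401\rho$, $\log\Pi\lesssim\log n$ and $KD/\epsilon_0\le D^2\sqrt n$. Hence the condition on $\alpha$ in Eq.~\eqref{eq:c34} holds when $c_1$ is small enough. The condition on $T$ holds if $T\le c_2nD$, for some $c_2=c_2(B)>0$. In that case Theorem~\ref{thm:lower} applies. Since
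\[
nq\epsilon_0^3\sqrt{KM}\le n\cdot\frac{401n}D\cdot\Big(\frac\rho n\Big)^{3/2}\cdot\frac{\sqrt\delta D}{401\rho}=\sqrt{\rho\delta n}=\frac{\sqrt n}{150B},
\]
it yields $\gamma\ge(3B-1)/\sqrt n>B/\sqrt n$, which contradicts the assumed stability. Therefore $T>c_2nD$, and this proves part (a).

\medskip\noindent\emph{Part (b).} Take $m=n$, $\lambda=n^{-1/2}$ and $\Delta=n^{-3/2}$ in Lemma~\ref{lem:known}. Part (b) of that lemma reaches the gap $\Delta$ with $8n^2$ queries, and part (c) reaches it with $O((n+n^{3/4}\sqrt\alpha)\log n)$ queries. Use the cheaper method. Its output satisfies $\ebb_A\|A(S)-\bw_\lambda(S)\|^2\le2/n$. By Lemma~\ref{lem:known}(a), for all $S\sim\widetilde S$,
\[
\big(\ebb_A\|A(S)-A(\widetilde S)\|^2\big)^{1/2}\le\frac{2+2\sqrt2}{\sqrt n}\le\frac5{\sqrt n},
\]
which implies both kinds of stability. The excess population risk is at most $(1/2+2+\sqrt2)/\sqrt n\le5/\sqrt n$.
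\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Let $\epsilon_*=(n^2T)^{-1/8}$. Then $n^{-1/2}\le\epsilon_*\le n^{-3/8}$, and
\[
\frac1{n\epsilon_*}\le\epsilon_*=\frac1{n\epsilon_*^3\sqrt T}.
\]
If $\epsilon\le\epsilon_*$, then Theorem~\ref{thm:tradeoff}(a) at accuracy $\epsilon_*$ gives $\gamma\gtrsim\epsilon_*$. Thus $\epsilon+\gamma\gtrsim\epsilon_*$ in all cases. Theorem~\ref{thm:tradeoff}(c) at accuracy $2\epsilon_*$ gives the matching upper bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined, up to logarithmic factors, how many gradients an optimal convex learner needs in order to be stable. The requirement is essentially free when $\alpha\lesssim\sqrt n$. Beyond that point it costs $n^{3/4}\sqrt\alpha$ gradients, which a momentum method achieves, until the cost saturates at $n^2$. For nonsmooth losses we obtained the full trade-off between optimization error, uniform stability and computation.

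Several questions remain. Our bounds for smooth losses differ by a factor $\log^{3/2}n$, and we have matched them only at the optimal accuracy and stability. The dimension of the hard instance is a large polynomial in $n$. In particular, our results do not settle the gradient complexity of differentially private learning, where the dimension must be moderate and subquadratic algorithms are known \citep{kulkarni2021}.

\end{document}
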